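# Causal Imitation Learning with Partial Reward Knowledge: A Complete Criterion and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice who knows what makes a job well done can sometimes surpass the master. Causal inverse reinforcement learning (Ruan et al., 2023) achieves this under unobserved confounding by placing prior knowledge on the regression of the latent reward on a particular set of observed variables. We determine how far this set can be reduced. We assume finite domains of unrestricted size, positive demonstration distributions, and a reward in $[0,1]$ that has no children.

First, we give a polynomial-time graphical criterion for the sets whose regression, together with demonstrations and reward-free rollouts, determines the value of every policy in a given scope. Rollouts are unnecessary when the scope is identifiable. Second, if every set in a family fails the criterion, then in the worst case all their regressions together are useless. Some policy beats the expert by $1-\epsilon$, yet no imitator can guarantee any improvement, even if it knows every mechanism except the reward's. Third, there are diagrams of degree four in which every observed variable is needed. Finally, finding a smallest adequate set is NP-hard to approximate within $2^{(\log n)^{1-\gamma}}$ on $n$-node diagrams, for every fixed $\gamma\in(0,1)$.

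## 1 Introduction

Imitation learning trains an agent from demonstrations when the reward is not recorded. Behavioral cloning (BC) copies the expert's decision rules. Inverse reinforcement learning (IRL) reasons about possible rewards, and it can improve on the expert if it has prior knowledge about them (Syed & Schapire, 2008). Under unobserved confounding, the π-backdoor criterion justifies BC (Zhang et al., 2020; Kumor et al., 2021). Ruan et al. (2023) brought IRL to this setting. For an identifiable policy scope, they exhibit a set $W$ of observed variables such that

$$\mathbb E[Y\mid do(\pi)]=\sum_w \mathbb E[Y\mid w]\,\rho_\pi(w), \tag{1}$$

where $Y$ is the reward and $\rho_\pi$ is computed from the policy and the demonstrations. This identity yields their *canonical equation*, a minimax problem over a hypothesis class for $\mathbb E[Y\mid W]$. A designer must supply that class, so it matters how many variables $W$ contains.

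| | Arrows | Policy inputs |
|---|---|---|
| (a) | $Z\to X\to Y$, $\ Z\to Y$ | $Z$ |
| (b) | $X\to V_1\to V_2\to V_3\to Y$, $\ X\leftrightarrow V_2\leftrightarrow Y$ | none |
| (c) | those of (b), and $V_1\leftrightarrow V_3$ | none |
| (d) | $X\to Y$, $\ X\leftrightarrow Z\leftrightarrow Y$ | $Z$ |

*Figure 1: Causal diagrams with action $X$ and latent reward $Y$.*

Consider Fig. 1a, adapted from the driving example of Ruan et al. The traffic state $Z$ and the expert's acceleration $X$ are independent fair bits, and $Y=X\oplus Z\oplus\theta$ for an unknown bit $\theta$. Knowing $\mathbb E[Y\mid X,Z]$, the imitator earns reward 1. However, $\mathbb E[Y\mid X]$ and $\mathbb E[Y\mid Z]$ both equal $1/2$ for either $\theta$. The two possible values of any policy sum to 1, so these regressions certify no improvement over the expert.

Confounding makes the boundary harder to see. In Figs. 1b and 1c, the construction of Ruan et al. uses all four observed variables. In Fig. 1b, the two variables $X,V_1$ suffice by frontdoor adjustment. In Fig. 1c, we will show that none of the four can be dropped. An imitator who knows the regression on *every* proper subset can fall short of the expert by almost the whole reward range, although a policy matching the expert exists.

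Which regressions, then, does a causal imitator need? Under the assumptions of Sec. 1.1, our contributions are as follows.

1. We characterize the sets $W$ that support Eq. (1), for every diagram and every sequential policy scope (Thms. 1 and 2).
2. We prove an all-or-nothing law. Given the environment and a family of regressions, the minimax regret over all finite domains is 0 if one member satisfies the criterion, and 1 otherwise (Cor. 1). For a single action, we also determine when the expert can still be matched (Thm. 3).
3. We show that a smallest adequate set is hard to approximate (Thm. 4). We also give diagrams in which one confounder raises its size from at most 2 to the number of observed variables (Prop. 1).

Sufficiency rests on standard c-factor calculations. The main work is the lower bound, in which competing models may differ only in the reward mechanism. Proofs are in Appendix A, and Appendix B discusses earlier work.

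### 1.1 Preliminaries

A *causal diagram* $\mathcal G$ is a directed acyclic graph on nodes $N=O\cup U\cup\{Y\}$. The nodes in $O$ are observed, and those in $U$ are latent. An arrow $V\leftrightarrow V'$ abbreviates a latent root with children $V,V'$. We write $\mathcal G[C]$ for an induced subgraph and $An(C)_{\mathcal G}$ for the ancestors of $C$, including $C$ itself.

A *model* $M$ assigns each node a domain and a *mechanism* $P(v\mid pa_V)$, that is, a function of its parents and its own independent noise. We assume throughout:

- Domains are finite, with no bound on their size.
- $P(o)>0$ for every $o$.
- $Y$ takes values in $[0,1]$ and has no children.

The mechanisms of all nodes other than $Y$, including those of the expert, form the *environment*.

Let $\mathbf X\subseteq O$ be the actions. A *scope* $\mathcal S=\{\langle X_i,Z_i\rangle\}$ gives each action a set of inputs $Z_i\subseteq O\setminus\{X_i\}$. A policy $\pi\sim\mathcal S$ replaces the mechanism of each $X_i$ by a rule $\pi_i(x_i\mid z_i)$. The resulting diagram $\mathcal G_{\mathcal S}$ is assumed acyclic, and we set

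$$A=An(Y)_{\mathcal G_{\mathcal S}}.$$

The *value* of $\pi$ is $\mathbb E[Y\mid do(\pi)]$. Its *regret* is the best value in the scope minus its own. The scope is *identifiable* if, for every choice of domains, $P(O,Y)$ determines the value of every $\pi\sim\mathcal S$. A *rollout* is a sample of the observed variables under $do(\pi)$, without the reward.

## 2 Causal IRL with Partial Reward Knowledge

Suppose the imitator's knowledge concerns $r(w)=\mathbb E[Y\mid w]$ for some $W\subseteq O$. This regression is taken under the expert's distribution. The imitator still observes all of $O$, and its policy may use inputs outside $W$.

### 2.1 Reward Admissibility Criterion

Call an arrow *private* if its tail is not in $W$. For a diagram $\mathcal H$ and a set $C\ni Y$, let $\mathrm{comp}_{\mathcal H}(C)$ be the set of nodes joined to $Y$ by private arrows of $\mathcal H[C]$, ignoring their directions.

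**Definition 1.** The *reward block* is $B=\mathrm{comp}_{\mathcal G_{\mathcal S}}(A)$. If $B$ contains no action, an *envelope* is a set $T\supseteq B$ such that

$$\mathrm{comp}_{\mathcal G}(T)=T\qquad\text{and}\qquad An(B)_{\mathcal G[T]}=T.$$

The set $W$ is *admissible* if $B$ contains no action and no envelope contains an action.

The block is read from the imitator's diagram, and envelopes are read from the expert's. An envelope containing an action plays the role of a hedge (Shpitser & Pearl, 2006).

For example, in Fig. 1a the block contains $X$ unless $W=\{X,Z\}$. In Fig. 1d with $W=O$, the block consists of $Y$, $Z$ and both confounders. Adding $X$ gives an envelope, so $O$ is not admissible there.

> **Algorithm 1: ADMISSIBLE**$(\mathcal G,\mathcal S,W)$
> 1. Compute $B$. If it contains an action, return FAIL.
> 2. Set $C\leftarrow N$.
> 3. Repeat $C\leftarrow An(B)_{\mathcal G[C]}$ and then $C\leftarrow\mathrm{comp}_{\mathcal G}(C)$, until neither changes $C$.
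> 4. Return PASS if $C=B$, and FAIL otherwise.

**Lemma 1.** *Alg. 1 decides admissibility in polynomial time. Every superset of an admissible set is admissible.*

### 2.2 Imitation via Admissible Sets

Write $W_A=W\cap A$.

**Theorem 1.** *Let $W$ be admissible. There is a Markov kernel $K$, computed from $\mathcal G$, $\mathcal S$ and $P(W)$, such that Eq. (1) holds for every $\pi\sim\mathcal S$ with*

$$\rho_\pi(w)=\sum_{w'_A}K(w\mid w'_A)\,P(w'_A\mid do(\pi)). \tag{2}$$

*If $\mathcal S$ is identifiable, then $\rho_\pi$ is determined by $P(O)$ and $\pi$.*

For a hypothesis class $\mathscr R$ of regressions on $W$, the imitator can therefore solve the canonical equation

$$\min_{\pi\sim\mathcal S}\ \sup_{r\in\mathscr R}\ \sum_w r(w)\big(P(w)-\rho_\pi(w)\big).$$

The kernel does not depend on the policy, so it can be applied to the reward features once, before planning. In Fig. 1b with $W=\{X,V_1\}$, it keeps $v_1$ and redraws $x$ from $P(X)$. When rollouts are available, the scope need not be identifiable.

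## 3 Causal Imitation without Admissibility

Let $\mathcal W$ be a nonempty family of subsets of $O$. We now grant the imitator the whole environment and the exact regression on every member of $\mathcal W$. This subsumes unlimited demonstrations and rollouts.

The first step is to construct a reward that looks like a fair coin in the data but responds to the policy.

**Lemma 2.** *If $W$ is not admissible, then $A$ contains an action. Moreover, there are a model with $Y\in\{0,1\}$, policies $\pi^0,\pi^1\sim\mathcal S$, and $\delta>0$ such that:*

1. *under the expert, $Y$ is uniform and independent of $W$;*
2. *$\mathbb E[(-1)^Y\mid do(\pi^i)]=(-1)^i\delta$ for $i=0,1$.*

The difficult case is an envelope containing an action. A noisy parity check on the envelope distinguishes the expert from the imitator, but its outcome is spread over the block. Collecting it at $Y$ may require arrows that exist only in $\mathcal G_{\mathcal S}$. We let the block run a conditional disclosure protocol, in the sense of Gertner et al. (2000). Its messages hide a secret bit perfectly under the expert and leak that bit under the imitator.

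**Theorem 2.** *Suppose no member of $\mathcal W$ is admissible, and let $\epsilon>0$. There are a number $\beta\le\epsilon$ and finitely many models $M_\theta$, with binary rewards and one common environment, such that:*

1. *in every $M_\theta$, $\mathbb E[Y]=\beta$ and $Y$ is independent of each $W\in\mathcal W$;*
2. *in every $M_\theta$, some policy $\pi^\theta\sim\mathcal S$ has value at least $1-\epsilon$;*
3. *the value of every policy, averaged uniformly over $\theta$, is exactly $\beta$.*

Thus inadmissible sets never combine into adequate knowledge.

**Corollary 1.** *The following are equivalent.*

1. *Some member of $\mathcal W$ is admissible.*
2. *In every model, the environment and the regressions on $\mathcal W$ determine the value of every $\pi\sim\mathcal S$.*
3. *For some $c<1$, a possibly randomized learner with this information has expected regret at most $c$ in every model.*

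*Moreover, $P(O)$ and the margins $\{P(W,Y):W\in\mathcal W\}$ determine all these values in every model if and only if $\mathcal S$ is identifiable and condition 1 holds.*

An imitator may be content to match the expert. Let $\Delta_M(\pi)=\mathbb E_M[Y]-\mathbb E_M[Y\mid do(\pi)]$, and define

$$\nu(M)=\inf_{\pi\sim\mathcal S}\Delta_M(\pi),\qquad \nu_{\mathcal W}(M)=\inf_{\pi\sim\mathcal S}\ \sup_{M'}\Delta_{M'}(\pi).$$

Here $M'$ ranges over the models sharing the environment of $M$ and its regressions on $\mathcal W$. So $\nu$ is the imitation gap with a known reward, and $\nu_{\mathcal W}$ is the gap the imitator can guarantee.

For a single action $X$, a set $Z'$ of policy inputs satisfies the *π-backdoor criterion* if it d-separates $X$ from $Y$ after the arrows out of $X$ are removed (Zhang et al., 2020).

**Theorem 3.** *Let $\mathcal S=\{\langle X,Z\rangle\}$ have a single action, and let $\epsilon>0$.*

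1. *If some member of $\mathcal W$ is admissible, then $\nu_{\mathcal W}(M)=\nu(M)$ for every $M$.*
2. *If none is, but some subset of $Z$ satisfies the π-backdoor criterion, then $\nu_{\mathcal W}(M)\le0$ for every $M$. Some $M$ has $\nu_{\mathcal W}(M)=0$ and $\nu(M)\le-1+\epsilon$.*
3. *Otherwise, some $M$ has $\nu(M)\le0$ and $\nu_{\mathcal W}(M)\ge1-\epsilon$.*

### 3.1 Searching for Small Admissible Sets

By Lem. 1, an admissible set exists exactly when $O$ is admissible. Deleting variables greedily then gives an inclusion-minimal one in polynomial time. Minimizing the size is much harder.

**Theorem 4.** *Fix $\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an admissible set within a factor $2^{(\log n)^{1-\gamma}}$ of minimum size on $n$-node diagrams. This holds even with one action, no policy inputs, and $U=\emptyset$.*

## 4 Examples

**Frontdoor Chains.** For $n\ge2$, let $\mathcal G_n$ consist of the path

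$$X=V_0\to V_1\to\dots\to V_{2n}=Y$$

and the arrows $V_i\leftrightarrow V_{i+2}$ for $0\le i\le2n-2$. The policy has no inputs. Each displayed variable has at most four neighbors, and the reward has one observed parent. Fig. 1c is $\mathcal G_2$.

**Proposition 1.** *In $\mathcal G_n$, the scope is identifiable, the π-backdoor criterion fails, and $O$ is the only admissible set. After deleting $V_1\leftrightarrow V_3$, the scope remains identifiable and $\{X,V_1\}$ is admissible.*

In both diagrams, Lemma 1 of Ruan et al. (2023) returns all $2n$ observed variables. In the second, two variables suffice. In the first, their set is optimal in a strong sense: Thm. 3(3) applies to the family of all proper subsets of $O$.

**Rollouts.** Consider $X\to Z\to Y$ with $X\leftrightarrow Z$. The scope is not identifiable, but $\{Z\}$ is admissible, so rollouts make IRL possible. In Fig. 1d, by contrast, no set is admissible. Even the full regression and unlimited rollouts leave the imitator in case 2 of Thm. 3.

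## 5 Conclusion

We characterized the regressions on which the canonical equation of causal IRL can be built. One admissible set permits exact evaluation, given rollouts or an identifiable scope. In the worst case, any number of inadmissible sets permit no guaranteed improvement over the expert.

Our lower bounds use domains that grow with the diagram, the family $\mathcal W$ and $1/\epsilon$. They do not exclude identification at a particular distribution, with prescribed domain sizes, or under parametric assumptions on the reward mechanism itself. Thm. 3 is proved only for one action.

## A Proofs

### A.1 Proof of Lemma 1

Suppose $B$ contains no action. Then $\mathcal G[B]=\mathcal G_{\mathcal S}[B]$, so $B$ is an envelope.

If an envelope $T$ contains no action, then $\mathcal G[T]=\mathcal G_{\mathcal S}[T]$. Its nodes are therefore ancestors of $B$ in $\mathcal G_{\mathcal S}$, so $T\subseteq A$. Since $T$ is connected by private arrows, $T=B$. Hence $W$ is admissible exactly when $B$ is the only envelope.

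Both updates in Step 3 retain every envelope contained in $C$, and the final $C$ is an envelope. It is therefore the largest one. There are at most $|N|$ rounds, each taking linear time.

Now let $W$ be admissible and $W\subseteq W'$. Every arrow private for $W'$ is private for $W$. So the block $B'$ of $W'$ lies in $B$ and contains no action. If $T'$ were an envelope for $W'$ containing an action, then $T'\cup B$ would be one for $W$, a contradiction. ∎

### A.2 Three constructions

In the models below, the value of a node is a tuple of *coordinates*, and bits are added modulo 2. A node may also compute internal quantities that it does not output. Nodes with no coordinates are constant.

A *fresh* bit is drawn independently of everything else. A *noise* bit is fresh and equals 1 with probability $1/4$. A sum $\zeta$ of $k$ noise bits thus has $\mathbb E(-1)^\zeta=2^{-k}$. Every coordinate we give to an observed node is either fresh and uniform or has its own noise as a summand. This ensures $P(O)>0$.

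**Sharing.** Let a tree of arrows span a set $C$. The tail of each tree arrow outputs a fresh uniform *pad*, which the head can read. The *share* of $V\in C$ is the sum of the pads on the tree arrows at $V$.

Peeling off leaves shows that pads correspond bijectively to share vectors with sum zero. So the shares are uniform on these vectors, and the shares of any proper subset of $C$ are independent and uniform. If the tree arrows are private, no node of $W$ outputs a pad.

**Relaying.** For each $V\in A\setminus\{Y\}$, fix a child $d(V)\in A$ in $\mathcal G_{\mathcal S}$. Each $V\in A$ has an internal *message* $\mu_V$, which is zero unless specified and never depends on relay bits. The node computes the *relay bit*

$$t_V=\mu_V+n_V+\sum_{V':\,d(V')=V}t_{V'}, \tag{3}$$

where $n_V$ is a noise bit. For $V\ne Y$, this is a coordinate.

At an action $X$, the expert may lack the arrows needed for Eq. (3), so it outputs a fresh uniform $t_X$ instead. An imitator who follows Eq. (3) obtains

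$$t_Y=\sum_{V\in A}(\mu_V+n_V). \tag{4}$$

It can flip $t_Y$ by adding 1 to the relay bit of one action in $A$.

**Products.** In a product of models, every node other than $Y$ carries one value per factor, and the factors run independently. The node $Y$ computes the rewards of the factors internally and outputs a function of them. Products preserve the diagram, positivity, and membership of policies in the scope.

### A.3 Proof of Theorem 1

Call $C\subseteq N$ *closed* if all parents of its nodes lie in $C\cup W$. For closed $C$, define

$$q_C(w)=\sum_{c\setminus W}\ \prod_{V\in C}P(v\mid pa_V),$$

where the sum is over the values of the nodes in $C\setminus W$. If $Y\in C$, define $g_C(w)$ by the same sum with an extra factor $y$, and put $r_C=g_C/q_C$.

Since $P(w)>0$, some full assignment extending $w$ makes every factor positive. Hence $q_C>0$. Also, $q_N(w)=P(w)$ and $r_N(w)=\mathbb E[Y\mid w]$.

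We use two facts about a closed set $C=C'\sqcup C''$.

- **(F1)** If no arrow points from $C''$ to $C'$, then $C'$ is closed, and $q_{C'}$ is the sum of $q_C$ over the values of $W\cap C''$. The same holds for $g$ if $Y\in C'$. Indeed, the factors of $C''$ sum to 1 in reverse topological order.
- **(F2)** If no private arrow joins $C'$ and $C''$, then both are closed and $q_C=q_{C'}q_{C''}$. If $Y\in C'$, then also $g_C=g_{C'}q_{C''}$. Indeed, the two groups of factors share no summed variable.

We follow Alg. 1. We show by induction that $C$ is closed, that $q_C$ is computable from $P(W)$, and that $r_C$ is obtained from $r_N$ by a Markov kernel computable from $P(W)$.

*Ancestor update.* Let $C'=An(B)_{\mathcal G[C]}$. Then (F1) gives $q_{C'}$, and

$$r_{C'}(w)=\sum_{w'}\frac{q_C(w')}{q_{C'}(w)}\,r_C(w'),$$

where $w'$ agrees with $w$ outside $C\setminus C'$. The weights are positive and sum to 1.

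*Component update.* Let $C'=\mathrm{comp}_{\mathcal G}(C)$. Then (F2) gives $r_{C'}=r_C$. It remains to compute $q_{C'}$, for which we use the argument of Tian (2002).

List $C\cap W$ in topological order as $V_1,\dots,V_k$. Put $C_i=An(\{V_1,\dots,V_i\})_{\mathcal G[C]}$ and $C_0=\emptyset$. By (F1), each $q_{C_i}$ is computable from $q_C$.

Every node of $C_i\setminus C_{i-1}$ reaches $V_i$ by private arrows, since an earlier $W$-node on the way would put it in $C_{i-1}$. So all these nodes lie in $C'$ if $V_i$ does, and none does otherwise. Applying (F2) to each $C_i$ and telescoping gives

$$\prod_{i:\,V_i\in C'}\frac{q_{C_i}}{q_{C_{i-1}}}=q_{C_k\cap C'}=q_{C'}.$$

The last equality is (F1), since $C'\setminus C_k$ contains no node of $W$.

*Evaluation.* The algorithm ends with $C=B$. The function $r_B$ depends only on $w_A$, because $B$ and its parents lie in $A$. Fixing the other arguments arbitrarily gives a kernel $K$ with

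$$r_B(w'_A)=\sum_wK(w\mid w'_A)\,\mathbb E[Y\mid w].$$

Now form $q^\pi$ and $g^\pi$ in the model under $do(\pi)$. The block contains no action, so its factors are unchanged. By (F2) in $\mathcal G_{\mathcal S}$,

$$g_A^\pi=g_B\,q^\pi_{A\setminus B}=r_B\,q_A^\pi .$$

Since $A$ is ancestral, $q^\pi_A(w)=P(w_A\mid do(\pi))$, and the sum of $g_A^\pi$ over $w_A$ is $\mathbb E[Y\mid do(\pi)]$. This proves Eqs. (1) and (2).

*Identifiable scopes.* It suffices to show that $P(O)$ determines the law of $O\cap A$ under $do(\pi)$. This is a form of the completeness of policy identification (Tian, 2008; Shpitser & Sherman, 2018). We include a proof for our setting.

Suppose two models agree on $P(O)$ but give different probabilities, under $do(\pi)$, to a value $o^*$ of $O\cap A$. Put $\chi_V=(-1)^{\mathbb 1\{V=o_V^*\}}$. The indicator of $o^*$ is $\prod_{V\in O\cap A}(1-\chi_V)/2$. So for some $R\subseteq O\cap A$, the two models disagree on $\mathbb E[\prod_{V\in R}\chi_V\mid do(\pi)]$.

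Add a relay to both models, with $\mu_V=\mathbb 1\{V=o_V^*\}$ for $V\in R$, and replace the reward by $t_Y$. Under the expert, the new bits arise from the old observed values by the same random map in both models. The extended models therefore agree on $P(O,Y)$.

Extend $\pi$ by following Eq. (3). By Eq. (4), the mean of $(-1)^Y$ under this policy is $2^{-|A|}\,\mathbb E[\prod_{V\in R}\chi_V\mid do(\pi)]$, which differs between the models. So $\mathcal S$ is not identifiable. ∎

### A.4 Proof of Lemma 2

In each case we construct $\pi^0$ and exhibit an action in $A$. Flipping that action's relay bit gives $\pi^1$.

**Case 1: $B$ contains an action.** This action lies in $A$. Apply sharing to a tree of private arrows of $\mathcal G_{\mathcal S}$ spanning $B$, and call the shares $p_V$. Relay the messages $\mu_V=p_V$ for $V\in B$, and set $Y=t_Y$.

The expert outputs fresh uniform bits in all its coordinates. The imitator $\pi^0$ outputs fresh pads and follows Eq. (3). Arrows into non-actions are the same in both diagrams, so all mechanisms are legal.

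Under $\pi^0$, the shares cancel in Eq. (4). Thus $\mathbb E(-1)^Y=2^{-|A|}$.

Under the expert, the shares of actions are never used. The shares indexed by the proper subset $B\setminus\mathbf X$ are independent and uniform. Hence $p_Y$ is independent of $n_Y$ and all relay bits other than $t_Y$, jointly. The coordinates of $W$ are among those relay bits, and $p_Y$ is a summand of $Y$. So $Y$ is uniform and independent of $W$.

**Case 2: $B$ contains no action, but an envelope $T$ does.** We build three layers, each with its own randomness.

*Layer 1: a parity check.* Apply sharing to a tree of private arrows of $\mathcal G$ spanning $T$, and call the shares $a_V$. For $V\in T\setminus B$, choose a child $c(V)\in T$ on a shortest directed path to $B$ in $\mathcal G[T]$. Give $V$ the coordinate

$$h_V=a_V+\eta_V+\sum_{V':\,c(V')=V}h_{V'}, \tag{5}$$

where $\eta_V$ is a noise bit. The expert follows Eq. (5). The imitator $\pi^0$ outputs fresh pads and a fresh uniform $h_X$ at each action $X\in T$.

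Each $V\in B$ computes internally

$$s_V=a_V+\sum_{V':\,c(V')=V}h_{V'}.$$

Put $\sigma=\sum_{V\in B}s_V$. The shares sum to zero, so in either regime

$$\sigma=\sum_{V\in T\setminus B}e_V,\qquad\text{where}\quad e_V=h_V+a_V+\sum_{V':\,c(V')=V}h_{V'}. \tag{6}$$

Under the expert, $e_V=\eta_V$ for all $V\in T\setminus B$. The shares $(a_V)_{V\in T\setminus B}$ are independent and uniform. For fixed $\eta$, Eq. (5) maps them bijectively to $h=(h_V)_{V\in T\setminus B}$. So $h$ is independent of $\eta$, and

$$h\perp\!\!\!\perp\sigma,\qquad \mathbb E(-1)^\sigma=\lambda:=2^{-|T\setminus B|}. \tag{7}$$

Under $\pi^0$, let $X^\circ$ be the last action of $T$ in a topological order of $\mathcal G$. For non-actions, $e_V=\eta_V$ still holds. For any other action $X$, the term $e_X$ involves only pads and $h$-coordinates earlier than $X^\circ$. So the fresh bit $h_{X^\circ}$ enters the sum in Eq. (6) exactly once, through $e_{X^\circ}$, and $\sigma$ is uniform.

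The directed path from $X^\circ$ to $B$ contains no further action. It therefore survives in $\mathcal G_{\mathcal S}$, and $X^\circ\in A$.

*Layer 2: conditional disclosure.* Choose a tree of private arrows spanning $B$. Apply sharing to obtain new shares $p_V$. In addition, let the tail of each tree arrow output a fresh uniform *key*.

For $V\in B\setminus\{Y\}$, let $k_V$ be the key on the first arrow of the tree path from $V$ to $Y$. Let $k_Y$ be a fresh uniform bit internal to $Y$. Call $V\in B$ *inconsistent* if some tree arrow at $V$ has a key different from $k_V$. Each node can test this itself.

For $V\in B$, define

$$\mu_V=p_V+k_Vs_V+\mathbb 1\{V\text{ is inconsistent}\}\,u_V+\mathbb 1\{V=Y\}(1-k_Y)\,\xi .$$

Here each $u_V$ is a fresh uniform bit, and $\xi$ is a fresh bit with $\mathbb E(-1)^\xi=\lambda$.

Let $\Omega$ be the event that no node is inconsistent. This is the event that all $|B|-1$ keys equal $k_Y$. It has probability $2^{1-|B|}$ and is independent of $k_Y$ and Layer 1. The total $\mu=\sum_{V\in B}\mu_V$ satisfies

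$$\mu=\begin{cases}\sigma&\text{on }\Omega\cap\{k_Y=1\},\\ \xi&\text{on }\Omega\cap\{k_Y=0\}.\end{cases} \tag{8}$$

Outside $\Omega$, the total contains some $u_V$. It is then uniform given Layer 1, the keys and $k_Y$.

*Layer 3: the reward.* Relay the messages $\mu_V$, with $\pi^0$ following Eq. (3). Set

$$Y=t_Y+k_Y .$$

*Analysis under the expert.* By Eq. (7), the pairs $(h,\sigma)$ and $(h,\xi)$ have the same law. By Eq. (8) and the sentence after it, the law of $(h,\mu)$ given $k_Y$ does not depend on $k_Y$.

Condition on all the randomness of Layers 1 and 2 except the pads of Layer 2. The vector $(\mu_V)_{V\in B}$ is then uniform among the vectors with total $\mu$. Therefore $k_Y$ is independent of $\big(h,(\mu_V)_{V\in B}\big)$.

All relay bits, including $t_Y$, are functions of the messages and further fresh bits. The only coordinates of $W$ are $h$-coordinates and relay bits. Hence $k_Y$ is independent of $(W,t_Y)$, and $Y$ is uniform and independent of $W$.

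*Analysis under $\pi^0$.* Eq. (4) gives $Y=\mu+k_Y+\sum_{V\in A}n_V$. In the mean of $(-1)^Y$, the complement of $\Omega$ contributes zero. So does $\Omega\cap\{k_Y=1\}$, because $\sigma$ is uniform. What remains is

$$\mathbb E[(-1)^Y\mid do(\pi^0)]=2^{-|A|}\cdot2^{-|B|}\cdot\lambda=2^{-|A|-|T|}>0 .\qquad∎$$

### A.5 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Take the product of the models of Lem. 2, one for each $W\in\mathcal W$. Let $b$ be the sum of their reward bits.

Fix $W\in\mathcal W$. Under the expert, the summand belonging to $W$ is uniform and independent of both its own factor's $W$-values and all other factors. So $b$ is uniform and independent of $W$.

Let $\delta>0$ be the product of the biases from Lem. 2. Playing $\pi^i$ in the first factor and $\pi^0$ in the others gives $\mathbb E(-1)^b=(-1)^i\delta$.

Now take $L$ independent copies of this product, with bits $\mathbf b=(b_1,\dots,b_L)$. For $\theta\in\{0,1\}^L$, define $M_\theta$ by

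$$Y=\mathbb 1\{\mathrm{dist}(\mathbf b,\theta)\le L(1/2-\delta/4)\},$$

where dist is the Hamming distance. Only the mechanism of $Y$ depends on $\theta$. Let $\beta$ be the fraction of $\{0,1\}^L$ in a ball of this radius. Choose $L\ge8\delta^{-2}\ln(1/\epsilon)$.

1. Under the expert, $\mathbf b$ is uniform and independent of each $W\in\mathcal W$. So $Y$ is independent of each $W$, and its mean is $\beta$. Hoeffding's inequality gives $\beta\le e^{-L\delta^2/8}\le\epsilon$.
2. Let $\pi^\theta$ bias each $b_l$ toward $\theta_l$. The bits then disagree with $\theta$ independently, each with probability $1/2-\delta/2$. Hoeffding's inequality gives value at least $1-\epsilon$.
3. Under any fixed policy, the law of $\mathbf b$ does not depend on $\theta$. Every value of $\mathbf b$ is rewarded by exactly a $\beta$ fraction of the $\theta$. So the average value is $\beta$. ∎

**Corollary 1.** Condition 1 implies condition 2 by Thm. 1. Condition 2 implies condition 3 with $c=0$, by choosing an optimal policy.

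If condition 1 fails, a learner receives the same input in all the models $M_\theta$. Its expected value, averaged over $\theta$, is $\beta$. So its expected regret is at least $1-2\epsilon$ for some $\theta$. Since $\epsilon$ is arbitrary, condition 3 fails.

For the last claim, sufficiency is Thm. 1. Identifiability is necessary because all the given margins are functions of $P(O,Y)$. If condition 1 fails, take $\epsilon<1/2$. The models $M_\theta$ agree on all the given margins. Yet $\pi^\theta$ has value at least $1-\epsilon$ in one of them and at most $\epsilon$ in another. ∎

### A.6 Proof of Theorem 3

**Part 1.** By Thm. 1, all competing models $M'$ have the same policy values. They also have the same $\mathbb E[Y]$.

**Part 2.** If $Z'\subseteq Z$ satisfies the π-backdoor criterion, the policy $P(x\mid z')$ has value $\mathbb E[Y]$ in every model (Zhang et al., 2020, Thm. 2). Hence $\nu_{\mathcal W}\le0$.

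In the models of Thm. 2, every policy has average gap zero, so $\nu_{\mathcal W}\ge0$. Also $\nu\le-1+2\epsilon$. Rescaling $\epsilon$ gives the claim.

**Part 3.** Assume $\epsilon<1/2$. We first build a test that the expert passes and every policy fails. This is a quantitative version of the necessity of the π-backdoor criterion.

By Lem. 2, $X$ is an ancestor of $Y$. Put $A_0=An(Y)_{\mathcal G}$. The set $Z\cap A_0$ fails the criterion, so some path from $X$ to $Y$ that starts with an arrow into $X$ is open given $Z\cap A_0$. All its nodes lie in $A_0$. The tail of each of its arrows is an interior non-collider, and so lies outside $Z$.

Apply sharing to this path, with pads in $\{0,1\}^\ell$ and $2^{-\ell}\le\epsilon$. Relay the shares as in Eq. (3), but along $\mathcal G[A_0]$ and with the expert following Eq. (3). Use noise vectors that have full support and are nonzero with probability at most $\epsilon/|A_0|$. Let $Y^{\rm test}=\mathbb 1\{t_Y=0\}$.

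Under the expert the shares cancel, so $P(Y^{\rm test}=1)\ge1-\epsilon$.

Under any policy, the inputs $Z$ are non-descendants of $X$ and carry only relay coordinates. Thus $t_X$ depends only on independent noise and the shares of nodes other than $X$ and $Y$. The same is then true of $t_Y$ minus the share of $Y$. That share is uniform and independent of these quantities. Hence $P(Y^{\rm test}=1\mid do(\pi))=2^{-\ell}\le\epsilon$.

Take the product of this model with $M_\theta$, whose reward we call $Y_\theta$. Let $\zeta$ be a fresh bit with mean $1-2\epsilon$, and set

$$Y=(Y^{\rm test}\wedge\zeta)\vee Y_\theta .$$

The environment and the laws $P(W,Y)$, for $W\in\mathcal W$, do not depend on $\theta$. Moreover,

$$1-3\epsilon\le\mathbb E[Y]\le1-2\epsilon+\beta\le1-\epsilon .$$

Playing $\pi^\theta$ in the second factor earns at least $1-\epsilon$, so $\nu\le0$.

Now fix any policy in the product. Its inputs from the second factor are independent of the test factor's randomness and precede the action. It therefore passes the test with probability at most $\epsilon$. The average of $\mathbb E[Y_\theta\mid do(\pi)]$ over $\theta$ is still $\beta$. So the policy has value at most $2\epsilon$ for some $\theta$, and $\nu_{\mathcal W}\ge1-5\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

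### A.7 Proof of Theorem 4

We reduce from Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001). The input is an AND/OR formula $\phi$ with $s$ leaves and $m\le s$ variables. The goal is a satisfying assignment with the fewest true variables. For every fixed $\gamma\in(0,1)$, approximating this minimum within $2^{(\log s)^{1-\gamma}}$ is NP-hard (Dinur & Safra, 2004).

We may assume binary gates. Build the standard series-parallel graph on the leaves, with designated entries and exits:

- A leaf is a single node, which is both entry and exit.
- For AND, take the disjoint union, keeping all entries and exits.
- For OR, add arrows from all exits of the first graph to all entries of the second. Keep the entries of the first and the exits of the second.

By induction, $\phi$ is false exactly when some directed path from an entry to an exit consists of false leaves.

Add arrows from $X$ to all entries and from all exits to $Y$. For each variable $i$, add a group $F_i$ of $s+1$ observed roots, each pointing to $X$ and to every leaf labelled $i$. Add a group $F_0$ of $m(s+1)$ observed roots, each pointing to $X$ and $Y$. The policy has no inputs. The diagram has $n\le2+s+2s(s+1)$ nodes.

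*From assignments to sets.* Let $I$ be the set of true variables of a satisfying assignment. Let $W$ consist of $X$, all leaves, and the groups $F_i$ for $i\in I$. Then $B=\{Y\}\cup F_0$.

A true leaf meets no private arrow, so it lies in no envelope. Every directed path from $X$ to $B$ ends at $Y$ and passes through a true leaf. Hence no envelope contains $X$, and $W$ is admissible. Since $|I|\ge1$, its size is $(s+1)(|I|+1)\le2(s+1)|I|$.

*From sets to assignments.* Let $W$ be admissible. If $F_0\subseteq W$, output the all-true assignment. Otherwise output $I=\{i\ge1:F_i\subseteq W\}$. In either case, at most $|W|/(s+1)$ variables are true.

Suppose $I$ did not satisfy $\phi$. Take a directed path from $X$ to $Y$ through false leaves. Every node after $X$ on this path shares with $X$ a root parent outside $W$. The path and these parents are connected by private arrows, and they all reach $Y$ within this set. Their union with $B$ is an envelope containing $X$, a contradiction.

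An $\alpha$-approximation for admissible sets thus gives a $2\alpha$-approximation for the formula. For large $s$, we have $2\cdot2^{(\log n)^{1-\gamma}}\le2^{(\log s)^{1-\gamma/2}}$. This proves the theorem. ∎

### A.8 Proof of Proposition 1

In $\mathcal G_n$, the confounders connect the even-indexed nodes into one class and the odd-indexed nodes into another.

Take $W=O$. The action meets no private arrow in $\mathcal G_{\mathcal S}$, so $X\notin B$. No envelope contains $V_1$, which lies in the odd class and is the only child of $X$. So no envelope contains $X$, and $O$ is admissible.

If some $V_i\in O$ is missing from $W$, the private arrow $V_i\to V_{i+1}$ joins the two classes. Every node is an ancestor of $Y$. So either $X\in B$, or $N$ is an envelope containing $X$. In both cases $W$ is not admissible.

The open path $X\leftrightarrow V_2\to\dots\to Y$ violates the π-backdoor criterion.

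Now delete $V_1\leftrightarrow V_3$ and take $W=\{X,V_1\}$. Again $X\notin B$. The node $V_1$ meets no private arrow, so no envelope contains $V_1$ or $X$. Hence $W$ is admissible.

In both diagrams, no bidirected path joins $X$ to its child. By Tian & Pearl (2002), this implies that $P(O)$ determines the effect of $X$ on the other observed variables. Together with Thm. 1, the scope is identifiable. ∎

## B Related Work and Contributions

**Causal Imitation Learning.** Zhang et al. (2020) and Kumor et al. (2021) study when the expert can be matched without reward knowledge. Ruan et al. (2023) supply one valid argument set for the reward regression, and Cor. 1 identifies all of them. The imitation surrogates of Zhang et al. and the surrogate index of Athey et al. (2019) require the regression itself to be unchanged by the intervention. Admissibility also covers cases, such as the frontdoor diagram, in which the regression must first be transformed. Proximal methods (Hung & Chen, 2026) use completeness assumptions on proxies that we do not make.

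**Identification from Margins.** The closest work is that of S. Lee & Bareinboim (2020). They combine c-factors of latent projections into a sufficient criterion for identification from partially observed distributions. Thm. 1 follows this approach and that of Tian (2002), and we claim no novelty for the sufficiency direction in the case of atomic interventions. J. Lee & Shpitser (2020) prove completeness for ancestral margins, whereas our sets $W\cup\{Y\}$ need not be ancestral. Kivva et al. (2026) show that do-calculus is incomplete for arbitrary collections of margins. Cor. 1 gives a complete criterion when one margin is $P(O)$ and the others are arbitrary observational margins containing the childless outcome. To our knowledge, this necessity result and its regret form are new.

**Techniques.** Parity constructions go back to the hedge proof of Shpitser & Pearl (2006), and Kivva et al. (2022) showed why such proofs must attend to positivity. The usual argument changes several mechanisms at once, so it does not apply to an imitator who knows the environment. We overcome this with the conditional disclosure idea of Gertner et al. (2000), adapted to pairwise randomness and a noisy predicate. Akbari et al. (2022) prove hardness for the related problem of choosing interventions that make an effect identifiable. Thm. 4 instead concerns the variables on which the reward must be understood.
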